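# Learning Restricted Boltzmann Machines with Bounded Observed Degree in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Restricted Boltzmann Machine (RBM) is a bipartite Ising model with one observed layer and one latent layer. For general RBMs of bounded width on $n$ observed variables, the known learning algorithms run in time about $n^{d}$, $n^{2^s+1}$, or $n^{O(\log(1/\epsilon))}$. Here $d$ is the maximum degree of a latent variable, $s$ counts the latent variables adjacent to the Markov blanket of an observed variable, and $\epsilon$ is the accuracy. We show that if the width is bounded and each *observed* variable has at most $\Delta=O(1)$ latent neighbors, then the RBM can be learned in time $\mathrm{poly}(n,1/\epsilon)$. The latent degrees and the signs of the interactions are arbitrary, and no correlation decay or lower bound on interactions or potentials is assumed. The learned distribution is within a factor $e^{\pm\epsilon}$ of the true one at every point, and hence is close in total variation. We also obtain accurate prediction from $\mathrm{poly}(d/\epsilon)\log n$ samples, and structure recovery from $\mathrm{poly}(d/\alpha)\log n$ samples, where $\alpha$ is the minimum potential. If sparse parities with noise are hard to learn, then neither the bound on $\Delta$ nor the bound on the width can be dropped.

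## 1 Introduction

### 1.1 Background

The complexity of learning a fully observed *Markov Random Field* (MRF) is largely understood. Suppose that the *width*, which is the total weight of the interactions at a variable, is bounded. Then a model of order $r$ on $n$ variables can be learned in time $n^{O(r)}$, even in the presence of long-range correlations [1, 7, 9, 15].

Latent variables change this picture, because summing over one of them creates interactions of all orders among its neighbors. The basic model in which to study this effect is the *Restricted Boltzmann Machine* (RBM). Its parameters are not identifiable, so the goal is to learn the marginal distribution of the observed variables. This marginal is an MRF of order at most $d$, the maximum latent degree, which gives an $n^{O(d)}$ algorithm. Bresler, Koehler, and Moitra [3] showed that this exponent is necessary in general if sparse parities with noise are hard. They also gave a nearly quadratic algorithm for non-degenerate ferromagnetic RBMs, which Goel [4] extended to arbitrary external fields. Both papers ask which other RBMs are tractable.

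Two answers are known for interactions of arbitrary signs. Bresler and Buhai [2] learn in time $\tilde O(n^{2^s+1})$, where $s$ is the largest number of latent variables adjacent to the MRF neighborhood of an observed variable. The hidden factor is doubly exponential in the MRF degree. It is also exponential in the inverse of the minimum potential or of the prediction error. Goel, Klivans, and Koehler [5] predict each observed variable from the others in time $n^{O(\beta\log(\beta/\epsilon))}$, where $\beta$ is the width. Their guarantee in total variation further requires a non-degeneracy condition and a number of samples exponential in the two-hop degree.

The most direct notion of sparsity for a factor model is that each observed feature depends on few latent factors. Let $\Delta$ be the maximum degree of an observed variable. A bound on $\Delta$ is much weaker than a bound on $s$, since $s$ also counts latent variables at distance three. For example, write a bounded-degree Ising model as an RBM with one latent variable per edge, and add one latent factor adjacent to all observed variables. Then $\Delta=O(1)$, while $d$ and $s$ are of order $n$. This leads to our question:

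> *Can an RBM be learned in polynomial time when only its observed variables have bounded degree?*

We show that it can, for every constant width. To our knowledge this was open even for $\Delta=2$.

### 1.2 Contributions

In this subsection $\beta$ and $\Delta$ are arbitrary constants. The theorems give the dependence on them explicitly.

Our main result, Theorem 14, is an algorithm with time and sample complexity $\mathrm{poly}(n/\epsilon)$. It outputs an efficiently computable function $\tilde f$ such that the distribution $\tilde{\mathbb P}\propto e^{\tilde f}$ satisfies
$$e^{-\epsilon}\le \tilde{\mathbb P}(x)/\mathbb P(X=x)\le e^{\epsilon}\qquad\text{for all }x\in\{-1,1\}^n .$$
The exponent does not depend on $d$, on $s$, or on the number of latent variables. An unnormalized density is the same kind of output for which [3] proves hardness in general.

The main step is a prediction algorithm, Theorem 7. It estimates the conditional mean of every observed variable given the others, to error $\epsilon$, using
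$$\mathrm{poly}(d/\epsilon)\log n\ \text{ samples and time }\ n^{2^{\Delta-1}+O(\beta^2+\beta\Delta)}\,\mathrm{poly}(1/\epsilon).$$
Compared with [2], the observed degree replaces $s$ in the exponent. The sample complexity drops from doubly exponential in $d$ and exponential in $1/\epsilon$ to polynomial in both. Compared with [5], the running time drops from quasi-polynomial to polynomial. Theorem 15 gives the corresponding result for structure recovery.

Appendix E shows that both assumptions are needed if sparse parities with noise are hard. At width $1$ the exponent must be $\Omega(\log\Delta)$. At $\Delta=3$ and width $O(\log^2 n)$ there is no polynomial-time algorithm.

We do not determine the optimal dependence of the exponent on $\Delta$. Our exponent also depends on $\beta$, whereas that of [2] does not, so the bound of [2] can be better when $d$ and $s$ are fixed and the width is large.

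### 1.3 Overview of structural result

As observed in [5], the conditional log-odds of an observed variable are approximated by a polynomial of degree $k=O(\log(1/\epsilon))$. Regression over all $n^k$ monomials takes quasi-polynomial time. Far fewer monomials would suffice if, for each latent variable, we could sample tuples of its neighbors with probability proportional to the product of their weights. Our structural result says that rough predictors already yield a substitute for this sampler.

**Theorem 1** (Informal version of Theorem 5). *Suppose we have predictors for the observed variables whose errors sum to $L$. Then we can efficiently sample from distributions $\pi_1,\pi_2,\dots$ on tuples with the following property. After deleting RBM edges of total weight $O(L)$, every tuple $(v_1,\dots,v_i)$ of neighbors of any latent variable $j$ satisfies*
$$\pi_i(v_1,\dots,v_i)\ \ge\ n^{-2^{\Delta-1}}\,2^{-O(i)}\,|J_{v_1j}\cdots J_{v_ij}| .$$

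We regress on the sampled monomials, multiplied by all monomials of a large constant degree. The sampled monomials account for the retained edges. The constant-degree factors shrink the effect of the deleted edges by a large constant. The total error therefore halves, and we repeat. It is important to track the *sum* of the errors. One poor predictor spoils at most $\Delta$ edges, and each latent variable passes on its error with total weight at most $\beta$. Neither quantity involves $d$.

The proof of the structural result has three steps. First, the correlation between the residuals of two predictors measures the direct interaction of the two variables, up to the *product* of the two prediction errors. Direct interactions can cancel. However, among any $2^{\Delta-1}+1$ neighbors of a latent variable, some pair has no cancellation.

Second, the individual prediction errors are unknown, so we cannot separate direct interactions from spurious ones by a threshold. We use a convex program to explain the correlations by a matrix with bounded row sums and one slack per variable. Third, we grow a tuple by repeatedly taking a random step, according to this matrix, from one of its entries.

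A further idea is needed to learn the distribution. At low temperature, conditional probabilities that are accurate on typical samples need not determine the relative weights of distant modes. In Section 5 we turn the non-cancellation argument of [2] into a procedure that extrapolates from a Hamming ball of constant radius to the entire cube.

## 2 Preliminaries and notation

For $x\in\{-1,1\}^n$, let $x^{u\to b}$ be $x$ with coordinate $u$ set to $b$, and let $x^{\oplus S}$ be $x$ with the coordinates in $S$ flipped. Let $\partial_uF(x)=\frac12(F(x^{u\to1})-F(x^{u\to-1}))$. For a set or tuple $T$, let $\chi_T(x)$ be the product of the coordinates listed in $T$, with multiplicity. The *coefficient norm* of a polynomial is the sum of the absolute values of its coefficients. We write $y_+=\max(y,0)$ and $\rho=\log\cosh$. From here on, constants in $O(\cdot)$ are absolute. Arithmetic operations and elementary functions cost unit time.

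**Definition 2.** A *Restricted Boltzmann Machine* is a distribution on observed variables $X\in\{-1,1\}^n$ and latent variables $Y\in\{-1,1\}^m$ of the form
$$\mathbb P(X=x,Y=y)\propto\exp(x^TJy+h^Tx+g^Ty).$$
Let $w_{uj}=|J_{uj}|$ and $N(j)=\{u:J_{uj}\ne0\}$. The RBM has *width* at most $\beta$ if $|h_u|+\sum_jw_{uj}\le\beta$ for all $u$ and $|g_j|+\sum_uw_{uj}\le\beta$ for all $j$. Its *observed degree* $\Delta$ and *latent degree* $d$ are the largest numbers of non-zero entries in a row and in a column of $J$, respectively.

Summing over $Y$ gives $\mathbb P(X=x)\propto e^{f(x)}$, where
$$f(x)=h^Tx+\sum_j\rho\Big(g_j+\sum_vJ_{vj}x_v\Big)=\sum_{S\subseteq[n]}\hat f(S)\chi_S(x).$$
The numbers $\hat f(S)$ are the *potentials*. A pair $\{u,v\}$ is an edge of the MRF if it lies in a set with non-zero potential.

The *local field* of $u$ is $\varphi_u=\partial_uf$. It satisfies $|\varphi_u|\le\beta$, and $a_u:=\tanh\varphi_u$ is the conditional mean of $X_u$ given the other observed variables. Flipping one coordinate changes a probability by a factor of at most $e^{2\beta}$. Thus, for every function $G\ge0$,
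$$\mathbb E\,G(X^{\oplus S})\le e^{2\beta|S|}\,\mathbb E\,G(X).\tag{1}$$
The norm $\|\cdot\|_2$ is always taken under the law of $X$.

**Definition 3.** Observed variables $u,v$ *conflict* if $J_{uj}J_{vj}>0>J_{uj'}J_{vj'}$ for some $j,j'$. Otherwise they are *compatible*. The *conflict number* $\kappa$ is the largest size of a pairwise conflicting subset of some $N(j)$.

**Lemma 4.** $\kappa\le\min(d,2^{\Delta-1})$.

*Proof.* The bound $d$ is clear. Fix $j$. To each $u\in N(j)$ assign the subcube of all $y\in\{-1,1\}^m$ with $y_{j'}=\operatorname{sign}(J_{uj}J_{uj'})$ for every neighbor $j'$ of $u$. It occupies at least a $2^{-(\Delta-1)}$ fraction of $\{y:y_j=1\}$. If the subcubes of $u$ and $v$ meet, then every non-zero $J_{uj'}J_{vj'}$ has the sign of $J_{uj}J_{vj}$. So conflicting variables have disjoint subcubes. ∎

The conflict number can be much smaller. It equals $1$ for ferromagnetic RBMs and for RBMs without 4-cycles. The algorithms need only upper bounds on $\beta,\Delta,d,\kappa$, which we denote by the same letters. We assume that these are at least $1$, that $d\le n$ and $\kappa\le2^{\Delta-1}$, and that $n\ge2$.

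Finally, we define the statistic used by the algorithm. A *predictor* for $u$ is a function $\hat a_u=\tanh\hat\varphi_u$, where $|\hat\varphi_u|\le\beta$ and $\hat\varphi_u$ does not depend on $x_u$. Its *error* is $\eta_u=\|\hat a_u-a_u\|_2$. For $u\ne v$, let
$$\nu_{uv}=\frac{1}{16e^{4\beta}}\Big|\mathbb E\big[(X_u-\hat a_u(X^{v\to1}))\,(X_v-\hat a_v(X^{u\to1}))\big]\Big| .$$
Let $\hat\nu_{uv}$ be the same quantity with the expectation replaced by the sample average.

## 3 Learning Restricted Boltzmann Machines with bounded observed degree

Fix an accuracy $\epsilon\in(0,1)$ and a failure probability $\omega\in(0,1)$. The algorithm works in rounds, all of which use the same $M$ samples.

1. Set $\hat a_u:=0$ for all $u$, and set $L:=n$.

2. Compute all $\hat\nu_{uv}$. Find a feasible point of the following convex program whose value is within $L$ of the optimum. The variables are $z_u\ge0$, and $P_{uv}\ge0$ for $u\ne v$.
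$$\begin{aligned}\text{minimize }\ &\textstyle\sum_uz_u\\ \text{subject to }\ &\textstyle\sum_{v\ne u}P_{uv}\le\Delta\beta&&\text{for all }u,\\ &(P_{uv}+2\tau+z_v)(P_{vu}+2\tau+z_u)\ge\hat\nu_{uv}&&\text{for all }u\ne v.\end{aligned}$$

3. Let $Q$ be the stochastic matrix with off-diagonal entries $Q_{uv}=P_{uv}/(2\Delta\beta)$. Define distributions $\pi_i$ on $[n]^i$ as follows. For $i\le\kappa$, $\pi_i$ is uniform. For $i>\kappa$, draw a tuple from $\pi_{i-1}$ and let $u$ be its entry at a uniformly random position. Draw $v$ with probability $Q_{uv}$, and insert $v$ at a uniformly random position. For each $1\le i\le k$, draw $N_1$ batches of $N_0$ independent tuples from $\pi_i$.

4. Form all monomials $\chi_T\chi_I$, where $T$ is empty or a drawn tuple, and $I\subseteq[n]$ has size at most $k_0$. For each $u$, consider linear combinations $F$ of those monomials that do not depend on $x_u$, with coefficient norm at most $\Lambda$. Among these, minimize
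$$\hat{\mathcal L}_u(F)=\hat{\mathbb E}[\rho(F(X))-X_uF(X)]$$
to within $\tau^2/96$. Let $\hat\varphi_u$ be the result clipped to $[-\beta,\beta]$, and set $\hat a_u:=\tanh\hat\varphi_u$.

5. Set $L:=L/2$. If $L>\tau$, go to Step 2. Otherwise return the predictors.

We use
$$\tau=\frac{\epsilon}{2d^2},\qquad c=\frac{e^{-9\beta}}{9},\qquad\theta=\frac{c^2}{64\Delta},\qquad\lambda=\frac{c}{2\Delta\kappa(\kappa+1)}.$$
With $C_0\ge1$ the absolute constant of Lemma 17, let
$$k=\Big\lceil5\beta\ln\frac{4C_0\beta^5}{\tau}\Big\rceil,\qquad k_0=\Big\lceil5\beta\ln\frac{C_0\beta^4}{\theta}\Big\rceil,\qquad B=C_0\beta^23^{k+k_0},\qquad\Lambda=4\beta B.$$
Note that $k_0=O(\beta^2+\beta\log\Delta)$ does not depend on $n$, $d$, or $\epsilon$. There are $N_2=\lceil\log_2(n/\tau)\rceil$ rounds, and we take
$$N_0=\lceil4n^\kappa\lambda^{-k}\Lambda^2/\tau^2\rceil,\qquad N_1=\lceil\log_2(2n\Delta kN_2/\omega)\rceil .$$

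The following is our structural result. Section 4 breaks its proof into three lemmas.

**Theorem 5.** *Suppose that the predictors at the start of a round satisfy $\sum_u(\eta_u-\tau)_+\le L$, and that $|\hat\nu_{uv}-\nu_{uv}|\le\tau^2$ for all $u\ne v$. Then there are sets $G_j\subseteq N(j)$ and numbers $E_j\ge0$ with $\sum_jE_j\le3\Delta L$ such that, for every latent variable $j$:*

*(a) $\sum_{v\notin G_j}w_{vj}\le(2d\tau+E_j)/c$.*

*(b) For all $i\ge1$ and all $v_1,\dots,v_i\in G_j$,*
$$\pi_i(v_1,\dots,v_i)\ge n^{-\kappa}\lambda^i\prod_{p=1}^i\frac{w_{v_pj}}{\beta}.$$

Let $\mathcal P_u$ be the set of polynomials that do not depend on $x_u$, have degree at most $k+k_0$, and have coefficient norm at most $\Lambda$. Let $\mathcal L_u$ be the population version of $\hat{\mathcal L}_u$. Let $\mathcal A$ be the event that

- $|\hat{\mathcal L}_u(F)-\mathcal L_u(F)|\le\tau^2/96$ for all $u$ and all $F\in\mathcal P_u$, and
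- $|\hat\nu_{uv}-\nu_{uv}|\le\tau^2$ for all $u\ne v$ and all predictors obtained by clipping members of $\mathcal P_u$ and $\mathcal P_v$.

Theorem 5 implies that every round makes progress on this event.

**Theorem 6.** *Suppose that $\mathcal A$ holds and that $\sum_u(\eta_u-\tau)_+\le L$ at the start of a round. With probability at least $1-\omega/(2N_2)$ over the tuples drawn in the round, the new errors satisfy $\sum_u(\eta'_u-\tau)_+\le L/2$.*

*Proof.* Take $G_j$ and $E_j$ from Theorem 5, and let $b_j=\beta^{-1}\sum_{v\notin G_j}w_{vj}\le1$. Lemma 18 in Appendix B uses part (b) to show that, with the stated probability,
$$\eta_u'\le\frac{3\tau}{4}+\theta\sum_jw_{uj}b_j^2\qquad\text{for all }u.\tag{2}$$
By part (a), either $b_j\le4d\tau/(c\beta)$ or $b_j\le2E_j/(c\beta)$. Since $b_j\le1$, in both cases
$$b_j^2\le\frac{16d^2\tau^2}{c^2\beta^2}+\frac{2E_j}{c\beta}.$$
The first term contributes at most $d^2\tau^2/4\le\tau/4$ to (2). Therefore
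$$\sum_u(\eta_u'-\tau)_+\le\frac{2\theta}{c\beta}\sum_jE_j\sum_uw_{uj}\le\frac{6\theta\Delta}{c}L\le\frac L2.\qquad∎$$

Iterating gives the guarantee of the algorithm. The remaining details are in Appendix B.

**Theorem 7.** *Let $\Gamma=e^\beta\Delta d/\epsilon$. Given $M=\Gamma^{O(\beta)}\log(n/\omega)$ samples, with probability at least $1-\omega$ the algorithm returns predictors with $\|\hat a_u-a_u\|_2\le\epsilon$ for every observed variable $u$. Its running time is*
$$n^{\kappa}\,(n\Gamma)^{O(\beta^2+\beta\log(\Delta\kappa))}\log^2(2/\omega).$$

## 4 Proof of structural result

The lemmas of this section are proved in Appendix A. Let $K_{uv}=\sum_jw_{uj}w_{vj}$. Lemma 8 compares $\nu_{uv}$ with $K_{uv}$.

**Lemma 8.** *For all predictors and all $u\ne v$, we have $\nu_{uv}\le K_{uv}+\eta_u\eta_v$. If $u$ and $v$ are compatible, then also $\nu_{uv}\ge5c^2K_{uv}-\eta_u\eta_v$.*

An error term that is a product of two regression errors is the hallmark of doubly robust estimation. Our statistic is of the kind used for conditional odds ratios [13] and for conditional independence tests [11]. The lower bound rests on the convexity of $\rho$, which also explains the positive pairwise potentials of ferromagnetic RBMs noted in [4].

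Lemma 9 shows that the convex program recovers each compatible pair in at least one direction, provided both weights exceed the local uncertainty.

**Lemma 9.** *Under the hypotheses of Theorem 5, the solution found in Step 2 has $\sum_uz_u\le2L$. Let*
$$r_v=2\tau+(\eta_v-\tau)_++z_v,\qquad G_j=\{v:r_v\le c\,w_{vj}\}.$$
*If $u,v\in G_j$ are distinct and compatible, then $P_{uv}\ge c\,w_{vj}$ or $P_{vu}\ge c\,w_{uj}$.*

Lemma 10 shows that one direction is enough for the sampler.

**Lemma 10.** *Let $G\subseteq[n]$, $\bar w\in[0,1]^G$, and $q\in(0,1]$. Suppose that every tuple in $G^{\kappa+1}$ has entries $u,v$ at distinct positions with $Q_{uv}\ge q\bar w_v$. Then, for all $i\geq1$ and $v_1,\dots,v_i\in G$,*
$$\pi_i(v_1,\dots,v_i)\ge n^{-\kappa}\Big(\frac{q}{\kappa(\kappa+1)}\Big)^i\prod_{p=1}^i\bar w_{v_p}.$$

*Proof of Theorem 5.* Take $G_j$ from Lemma 9. Since $r_v>0$, we have $G_j\subseteq N(j)$. Let $E_j=\sum_{v\in N(j)}((\eta_v-\tau)_++z_v)$. Each $v$ lies in at most $\Delta$ sets $N(j)$, so $\sum_jE_j\le3\Delta L$. Every $v\in N(j)\setminus G_j$ has $w_{vj}<r_v/c$, and summing gives (a).

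For (b), apply Lemma 10 with $G=G_j$, $\bar w_v=w_{vj}/\beta$, and $q=c/(2\Delta)$. To check its hypothesis, consider a tuple in $G_j^{\kappa+1}$. If an entry $v$ is repeated, use $Q_{vv}\ge1/2\ge q\bar w_v$. Otherwise two of its entries are compatible, by the definition of $\kappa$, and Lemma 9 applies to them. ∎

## 5 Recovering the distribution and its structure

Theorem 7 controls the local fields on typical configurations. By (1), it also controls them within a constant Hamming distance of a typical configuration. We now show that this determines them everywhere, stably and efficiently. The proofs are in Appendices C and D.

### 5.1 Extrapolation algorithm

**Definition 11.** A *local model* on a finite set $V$ is a function of subsets $S\subseteq V$ of the form
$$F(S)=t_0+\frac12\sum_{j=1}^{\Delta}\big[\rho(\ell_j(S)+t_j)-\rho(\ell_j(S)-t_j)\big],\qquad\ell_j(S)=\gamma_j+\sum_{v\in S}W_{vj},$$
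where $\sum_{j=0}^\Delta|t_j|\le\beta$, and where $|\gamma_j|\le\beta$ and $\sum_v|W_{vj}|\le2\beta$ for each $j$.

Every local model satisfies $|F|\le\beta$. For all $u$ and $x$, the function $S\mapsto\varphi_u(x^{\oplus S})$ is a local model, with $W_{vj}=-2J_{vj}x_v$ for $v\ne u$ and $W_{uj}=0$. The class is also closed under merging. That is, if $V_1,\dots,V_i\subseteq V$ are disjoint, then $I\mapsto F(\bigcup_{p\in I}V_p)$ is a local model on $[i]$.

Let $R=4^\Delta$ and $A=2^Re^{16\beta\Delta}$. The next two lemmas adapt the non-cancellation lemma of Bresler and Buhai [2, Lemma 8], including its device of merging variables into blocks. We apply it to the difference of two local fields and make it algorithmic.

**Lemma 12.** *Any two local models $F,F'$ on $[R]$ satisfy*
$$|F([R])-F'([R])|\le A\max_{S\subsetneq[R]}|F(S)-F'(S)|.$$

**Lemma 13.** *Let $F$ be a local model on $V$, let $n_0\ge\max(|V|,2)$, and let $D=\lceil2R\ln n_0\rceil$.*

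*(a) Every local model $F'$ on $V$ satisfies $\max_S|F(S)-F'(S)|\le A^D\max_{|S|<R}|F(S)-F'(S)|$.*

*(b) Suppose we are given $\xi\in(0,1)$ and the values $F(S)$ for $|S|<R$, each up to error $\xi$. Then any value of $F$ can be computed deterministically up to error $(3A)^D\xi$, in time $2^{RD}n_0^{O(1)}(\beta R/\xi)^{O(R\Delta)}$.*

The depth $D$ is logarithmic, so both the loss in accuracy and the running time are polynomial in $n_0$.

### 5.2 Distribution and structure learning algorithms

To learn the distribution, we run the algorithm of Section 3 with inverse polynomial accuracy. We then extrapolate each local field from a few fresh samples, and sum the local fields along a path in the cube.

**Theorem 14.** *Fix $\epsilon,\omega\in(0,1)$. There is an algorithm that, given samples from any RBM of width at most $\beta$ and observed degree at most $\Delta$, outputs a function $\tilde f:\{-1,1\}^n\to\mathbb R$ with the following property. With probability at least $1-\omega$, the distribution $\tilde{\mathbb P}\propto e^{\tilde f}$ satisfies*
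$$e^{-\epsilon}\le\frac{\tilde{\mathbb P}(x)}{\mathbb P(X=x)}\le e^\epsilon\qquad\text{for all }x.$$
*In particular, the total variation distance and both KL divergences are at most $\epsilon$. The number of samples, the running time, and the time to evaluate $\tilde f$ at a point are all at most*
$$(n/\epsilon)^{\beta^32^{O(\Delta)}}\log^2(2/\omega).$$

To learn the structure, we threshold estimates of $\|\partial_v\hat\varphi_u\|_2$. Lemma 13(a) shows that a large potential makes this norm large.

**Theorem 15.** *Fix $\zeta,\omega\in(0,1)$. There is an algorithm that uses $(2d/\zeta)^{\beta^22^{O(\Delta)}}\log(n/\omega)$ samples and, with probability at least $1-\omega$, outputs a subgraph of the MRF graph. This subgraph contains every pair that lies in a set $S$ with $|\hat f(S)|\ge\zeta$. The running time is*
$$n^{\kappa+O(\beta^2+\beta\log(\Delta\kappa))}\,(2d/\zeta)^{\beta^32^{O(\Delta)}}\log^2(2/\omega).$$
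*If every non-zero potential has absolute value at least $\zeta$, the output is exactly the MRF graph.*

## A Proofs of the lemmas for Theorem 5

### A.1 Proof of Lemma 8

Condition on all observed variables other than $u$ and $v$. Let $p(\cdot,\cdot)$ be the conditional law of $(X_u,X_v)$. One of its four values is at least $1/4$, and the others are at most two flips away. So all four are at least $e^{-4\beta}/4$. Let
$$\vartheta=\partial_u\partial_vf=\frac14\ln\frac{p(1,1)\,p(-1,-1)}{p(1,-1)\,p(-1,1)}.$$
Then $|\vartheta|\le\beta$, and the formula for $f$ gives
$$\vartheta=\sum_jJ_{uj}J_{vj}\cdot\frac14\int_{-1}^1\!\int_{-1}^1\rho''\Big(g_j+\sum_{i\ne u,v}J_{ij}x_i+yJ_{uj}+tJ_{vj}\Big)\,dy\,dt .$$
On $[-\beta,\beta]$ we have $e^{-2\beta}\le\rho''\le1$, so $|\vartheta|\le K_{uv}$. If $u$ and $v$ are compatible, then $|\vartheta|\ge e^{-2\beta}K_{uv}$, and the sign of $\vartheta$ does not depend on the conditioning.

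Let $\mu_u=a_u(x^{v\to1})$ and $\mu_v=a_v(x^{u\to1})$, and define $\hat\mu_u,\hat\mu_v$ in the same way from the predictors. These four numbers depend only on the conditioned variables. Let $p_u$ and $p_v$ be the conditional probabilities of $X_u=1$ and $X_v=1$. The product measure
$$p'(y,t)=p(y,1)\,p(1,t)/p(1,1)$$
agrees with $p$ except at $(-1,-1)$, where it equals $p(-1,-1)e^{-4\vartheta}$. Writing $p=(p-p')+p'$ gives
$$\sum_{y,t}p(y,t)(y-\hat\mu_u)(t-\hat\mu_v)=p(-1,-1)(1-e^{-4\vartheta})(1+\hat\mu_u)(1+\hat\mu_v)+\frac{p_v(\mu_u-\hat\mu_u)\cdot p_u(\mu_v-\hat\mu_v)}{p(1,1)}.$$

In the first term, $1+\hat\mu_u$ and $1+\hat\mu_v$ lie in $[e^{-2\beta},2]$. Also $1-e^{-4\vartheta}$ is $\vartheta$ times a number in $[4e^{-4\beta},4e^{4\beta}]$. The first term is therefore $\vartheta$ times a number in $[e^{-12\beta},16e^{4\beta}]$. Its expectation has absolute value at most $16e^{4\beta}K_{uv}$, and at least $e^{-14\beta}K_{uv}$ for a compatible pair.

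For the second term, note that
$$\mathbb E[p_v^2(\mu_u-\hat\mu_u)^2]\le\mathbb E[\mathbf 1\{X_v=1\}(a_u(X)-\hat a_u(X))^2]\le\eta_u^2,$$
and likewise with $u$ and $v$ exchanged. By Cauchy–Schwarz, its expectation has absolute value at most $4e^{4\beta}\eta_u\eta_v$. Divide by $16e^{4\beta}$ and use $e^{-18\beta}/16\ge5c^2$. ∎

### A.2 Proof of Lemma 9

Let $\delta_u=(\eta_u-\tau)_+$. Then
$$\eta_u\eta_v+\tau^2\le(2\tau+\delta_u)(2\tau+\delta_v)\le r_ur_v.\tag{3}$$
Define $P^*_{uv}=\sum_{j:\,u\in N(j)}w_{vj}$. Its row sums are at most $\Delta\beta$, and $P^*_{uv}P^*_{vu}\ge K_{uv}$. By Lemma 8 and (3),
$$\hat\nu_{uv}\le K_{uv}+(2\tau+\delta_u)(2\tau+\delta_v)\le(P^*_{uv}+2\tau+\delta_v)(P^*_{vu}+2\tau+\delta_u).$$
So $(P^*,\delta)$ is feasible. The optimum is thus at most $L$, and $\sum_uz_u\le2L$.

Now let $u,v\in G_j$ be distinct and compatible. By Lemma 8 and (3),
$$\hat\nu_{uv}\ge5c^2w_{uj}w_{vj}-r_ur_v\ge4c^2w_{uj}w_{vj}.$$
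Suppose that $P_{uv}<c\,w_{vj}$ and $P_{vu}<c\,w_{uj}$. Then the two factors in the constraint for $u,v$ are less than $2c\,w_{vj}$ and $2c\,w_{uj}$, which contradicts feasibility. ∎

### A.3 Proof of Lemma 10

We use induction on $i$. For $i\le\kappa$, every tuple has probability at least $n^{-\kappa}$. Let $i>\kappa$, let $T=(v_1,\dots,v_i)\in G^i$, and let $T_{-p}$ be $T$ without position $p$. By construction,
$$\pi_i(T)=\frac1{i(i-1)}\sum_{p'\ne p}\pi_{i-1}(T_{-p})\,Q_{v_{p'}v_p}.$$
Call an ordered pair $(p',p)$ of distinct positions *good* if $Q_{v_{p'}v_p}\ge q\bar w_{v_p}$. A uniform ordered pair can be generated by choosing $\kappa+1$ positions uniformly and then an ordered pair among them. By hypothesis, at least a $1/(\kappa(\kappa+1))$ fraction of the pairs are therefore good. By induction, the summand of a good pair is at least
$$n^{-\kappa}\Big(\frac{q}{\kappa(\kappa+1)}\Big)^{i-1}q\prod_{l=1}^i\bar w_{v_l}.$$
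The claim follows. ∎

## B Proof of Theorem 7

Polynomial approximation followed by $\ell_1$-constrained logistic regression is the approach of [5]. We use an approximation with two different degrees, and we sparsify its high-degree part by Maurey's sampling argument [10].

**Lemma 16.** *For some $M=O\big(\Lambda^2\tau^{-4}(k+k_0)\log(n/\omega)\big)$, we have $\mathbb P(\mathcal A)\ge1-\omega/2$.*

*Proof.* We use three standard facts about Rademacher complexity [12, Chapter 26].

- Linear combinations of $H$ functions with values in $\{-1,1\}$, with coefficient norm at most $\Lambda$, have complexity at most $\Lambda\sqrt{2\ln(2H)/M}$.
- Applying a $C$-Lipschitz map to the function values multiplies the complexity by at most $C$. The map may depend on the sample point.
- For a class bounded by $C$ with complexity at most $\mathfrak R$, all sample means are within $2\mathfrak R+O(C\sqrt{\ln(2/\omega')/M})$ of their expectations, with probability at least $1-\omega'$.

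Here $H\le(n+1)^{k+k_0}$. The loss is $2$-Lipschitz in $F$ and bounded by $2\Lambda$. Setting a variable to $1$ maps $\mathcal P_u$ into itself. Hence each factor in the definition of $\nu_{uv}$ is bounded by $2$ and is a $1$-Lipschitz function of a member of $\mathcal P_u$ or $\mathcal P_v$. Their product is handled by the identity $4yt=(y+t)^2-(y-t)^2$ and the subadditivity of the complexity. So every class involved has complexity $O(\Lambda\sqrt{(k+k_0)\log(n)/M})$. A union bound over the $n^2$ classes finishes the proof. ∎

**Lemma 17.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\phi$ be real on $\mathbb R$, and analytic and bounded by $1$ on the strip $|\operatorname{Im}y|\le\pi/(4\beta)$. For all integers $k\ge1$ and $k_0\ge2$, there is a real polynomial $q(y,t)$ of degree at most $k$ in $y$ and at most $k_0$ in $t$, with coefficient norm at most $C_0\beta^23^{k+k_0}$, such that*
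$$|\phi(y+t)-q(y,t)|\le C_0\beta^4\big(e^{-k/(5\beta)}+t^2e^{-k_0/(5\beta)}\big)\qquad\text{for }y,t\in[-1,1].$$

*Proof.* Write
$$\phi(y+t)=\phi(y)+t\phi'(y)+t^2\psi(y,t),\qquad\psi(y,t)=\int_0^1(1-\sigma)\phi''(y+\sigma t)\,d\sigma.$$
Cauchy's estimates give $|\phi'|\le4\beta$ and $|\phi''|\le32\beta^2$ on $|\operatorname{Im}y|\le1/(2\beta)$. So $\psi$ is analytic and bounded by $16\beta^2$ when both arguments lie in the strip of half-width $1/(4\beta)$. This strip contains the Bernstein ellipse with parameter $\varrho=1+1/(4\beta)\ge e^{1/(5\beta)}$.

A function that is analytic and bounded by $C$ inside this ellipse has $i$-th Chebyshev coefficient at most $2C\varrho^{-i}$ in absolute value [14, Theorem 8.1]. Applying this in each variable bounds the $(i,l)$ coefficient of $\psi$ by $64\beta^2\varrho^{-i-l}$.

Truncate the series of $\phi$ and $\phi'$ at degree $k$, and that of $\psi$ at degrees $(k,k_0-2)$. Since $\sum_i\varrho^{-i}=O(\beta)$, the first two truncation errors are $O(\beta^2\varrho^{-k})$, and the third is $O(\beta^4(\varrho^{-k}+\varrho^{-k_0}))$. This gives the error bound. The $i$-th Chebyshev polynomial has coefficient norm at most $3^i$, by its recurrence, which gives the bound on the coefficients. ∎

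**Lemma 18.** *Suppose that $\mathcal A$ holds and that the sets $G_j$ satisfy Theorem 5(b). Then (2) holds with probability at least $1-\omega/(2N_2)$ over the tuples drawn in Step 3.*

*Proof.* We construct an accurate polynomial that is feasible in Step 4, and then compare the output of the regression with it.

*Approximation.* Fix $u$. For each latent neighbor $j$ of $u$, let
$$y_j(x)=\frac1\beta\sum_{v\in G_j\setminus\{u\}}J_{vj}x_v,\qquad t_j(x)=\frac1\beta\sum_{v\notin G_j\cup\{u\}}J_{vj}x_v.$$
Then $|y_j|\le1$ and $|t_j|\le b_j\le1$. Moreover,
$$\varphi_u=h_u+\sum_jJ_{uj}\,\phi_j(y_j+t_j),\qquad\phi_j(y)=\frac12\int_{-1}^1\tanh(g_j+\sigma J_{uj}+\beta y)\,d\sigma.$$
We have $|\tanh|\le1$ on the strip of half-width $\pi/4$, so Lemma 17 applies to $\phi_j$. It gives a polynomial $q_j(y,t)=\sum_{i,l}q_{j,il}\,y^it^l$ with coefficient norm at most $B$. By the choice of $k$ and $k_0$,
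$$|\phi_j(y_j+t_j)-q_j(y_j,t_j)|\le\frac{\tau}{4\beta}+\theta b_j^2.\tag{4}$$

*Sparsification.* Fix $j$ and $1\le i\le k$. For $T=(v_1,\dots,v_i)$, let $\bar J(T)=\prod_p(J_{v_pj}/\beta)$ if all entries lie in $G_j\setminus\{u\}$, and let $\bar J(T)=0$ otherwise. Then
$$y_j^i=\sum_T\bar J(T)\chi_T,\qquad\sum_T|\bar J(T)|\le1,\qquad|\bar J(T)|\le n^\kappa\lambda^{-k}\pi_i(T),$$
where the last bound is Theorem 5(b). For one batch drawn from $\pi_i$, consider
$$\tilde y_{j,i}=\frac1{N_0}\sum_{T\text{ in the batch}}\frac{\bar J(T)}{\pi_i(T)}\chi_T.$$
At each $x$, this has mean $y_j(x)^i$ and variance at most $n^\kappa\lambda^{-k}/N_0\le\tau^2/(4\Lambda^2)$. Its expected coefficient norm is at most $1$. By Markov's inequality, with probability at least $1/2$ its coefficient norm is at most $4$ and $\|\tilde y_{j,i}-y_j^i\|_2\le\tau/\Lambda$.

There are $N_1$ independent batches and at most $n\Delta k$ triples $(u,j,i)$. So every triple has a successful batch, except with probability $n\Delta k2^{-N_1}\le\omega/(2N_2)$. Use these batches, set $\tilde y_{j,0}=1$, and define
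$$F^*=h_u+\sum_jJ_{uj}\sum_{i,l}q_{j,il}\,\tilde y_{j,i}\,t_j^l.$$
Each $t_j^l$ has degree at most $k_0$ and coefficient norm at most $1$. Hence $F^*$ uses only monomials allowed in Step 4, and its coefficient norm is at most $4\beta B=\Lambda$. By (4),
$$\|F^*-\varphi_u\|_2\le\sum_jw_{uj}\Big(\frac\tau{4\beta}+\theta b_j^2+\frac{B\tau}{\Lambda}\Big)\le\frac\tau2+\theta\sum_jw_{uj}b_j^2.\tag{5}$$

*Regression.* For any $F$ that does not depend on $x_u$,
$$\mathcal L_u(F)-\mathcal L_u(\varphi_u)=\mathbb E[\rho(F)-\rho(\varphi_u)-\rho'(\varphi_u)(F-\varphi_u)].$$
Since $0\le\rho''\le1$, this lies between $\frac12\|\tanh F-a_u\|_2^2$ and $\frac12\|F-\varphi_u\|_2^2$. On $\mathcal A$, the polynomial $F$ found in Step 4 has $\mathcal L_u(F)\le\mathcal L_u(F^*)+\tau^2/32$. Therefore
$$\|\tanh F-a_u\|_2^2\le\|F^*-\varphi_u\|_2^2+\tau^2/16.$$
Clipping does not increase the error, so $\eta_u'\le\|F^*-\varphi_u\|_2+\tau/4$. Together with (5), this gives (2). ∎

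*Proof of Theorem 7.* Initially $\eta_u\le1$ for all $u$, so $\sum_u(\eta_u-\tau)_+\le n=L$. By Lemma 16 and Theorem 6, with probability at least $1-\omega$ the inequality $\sum_u(\eta_u-\tau)_+\le L$ is preserved through all $N_2$ rounds. At the end $L\le\tau$, so $\eta_u\le2\tau\le\epsilon$ for every $u$.

We have $k+k_0=O(\beta\log\Gamma)$. Hence $\Lambda=\Gamma^{O(\beta)}$, which gives the sample bound, and $\lambda^{-k}=\Gamma^{O(\beta^2+\beta\log(\Delta\kappa))}$.

The program in Step 2 is a second-order cone program. Every $P$ that satisfies the row constraints is feasible when all $z_u\ge1$. So we may restrict to a box of polynomial size, within which the feasible set contains a ball of inverse polynomial radius. The ellipsoid method [6] then finds a point within distance $\iota$ of the feasible set, with value within $\iota$ of the optimum, in time polynomial in $n$ and $\log(\Gamma/\iota)$. Replacing $P_{uv}$ by $(P_{uv}-\iota)_+$ and $z_u$ by $z_u+3\iota$ makes it exactly feasible. It suffices to take $\iota=\tau/(4n)$.

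Step 4 involves at most $(1+kN_0N_1)(n+1)^{k_0}$ monomials. The loss is $1$-smooth with respect to the $\ell_1$ norm of the coefficients. The Frank–Wolfe method [8] therefore reaches the required accuracy in $O(\Lambda^2/\tau^2)$ passes over the samples and monomials. Multiplying these bounds, over all $n$ variables and $N_2$ rounds, gives the running time. ∎

## C Proof of Theorem 14

### C.1 Proof of Lemma 12

Write $e^{2F}=Z_+/Z_-$, where
$$Z_+(S)=e^{2t_0}\prod_j\cosh(\ell_j(S)+t_j),\qquad Z_-(S)=\prod_j\cosh(\ell_j(S)-t_j).$$
Both are linear combinations of the same $2^\Delta$ functions $S\mapsto\prod_{v\in S}\exp(\sum_jy_jW_{vj})$, indexed by $y\in\{-1,1\}^\Delta$. Define $Z'_\pm$ from $F'$ in the same way. Then
$$\Psi(S):=Z_+(S)Z'_-(S)-Z'_+(S)Z_-(S)=\sum_{i=1}^R\alpha_i\prod_{v\in S}\zeta_{iv}$$
for some reals $\alpha_i$ and some $\zeta_{iv}$ with $0<\zeta_{iv}\le\exp\big(\sum_j(|W_{vj}|+|W'_{vj}|)\big)$. Each product on the left of the next identity has a zero factor, at $v=i$. So
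$$0=\sum_{i=1}^R\alpha_i\prod_{v=1}^R(\zeta_{iv}-\zeta_{vv})=\sum_{S\subseteq[R]}\Psi(S)\prod_{v\notin S}(-\zeta_{vv}).$$
It follows that $|\Psi([R])|\le2^Re^{4\beta\Delta}\max_{S\subsetneq[R]}|\Psi(S)|$.

Now $\Psi=Z_-Z'_-(e^{2F}-e^{2F'})$. We have $1\le Z_-Z_-'\le e^{8\beta\Delta}$, and $e^{2F}-e^{2F'}$ is $F-F'$ times a number in $[2e^{-2\beta},2e^{2\beta}]$. The total factor is at most $2^Re^{12\beta\Delta+4\beta}\le A$. ∎

### C.2 Proof of Lemma 13

Given $S$ with $|S|\ge R$, split it into $R$ blocks whose sizes differ by at most one. Call the $2^R-1$ unions of fewer than $R$ blocks the *children* of $S$. Each child has size at most
$$|S|-\lfloor|S|/R\rfloor\le(1-1/(2R))\,|S|.$$
Repeating this until the sets have size less than $R$ gives a tree of depth at most $D$. At each internal node, merging the blocks gives a local model on $[R]$. Applying Lemma 12 at every such node proves (a).

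For (b), consider the local models on $[R]$ whose parameters are multiples of $\xi/((R+3)\Delta)$. There are $(\beta R/\xi)^{O(R\Delta)}$ of them. A local model on $[R]$ has at most $(R+3)\Delta$ parameters and is $1$-Lipschitz in each. Rounding toward zero preserves the constraints. So every local model on $[R]$ is uniformly within $\xi$ of a model in this grid.

Evaluate the tree from the leaves upward. At an internal node, choose the grid model with the smallest maximum deviation from the estimates at the children, and return its value at $[R]$. Suppose those estimates have error at most $\xi'$, where $\xi'\ge\xi$. The chosen model is within $2\xi'$ of the estimates, and so within $3\xi'$ of the true values on all proper subsets. By Lemma 12, the returned value has error at most $3A\xi'$. The error at the root is thus at most $(3A)^D\xi$, and at most $2^{RD}$ grid searches are made. ∎

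### C.3 Completing the proof

Let $D=\lceil2R\ln n\rceil$, and set
$$\xi=\frac{\epsilon}{4n(3A)^D},\qquad\eta=\frac{\xi}{2e^{\beta(R+2)}(n+1)^{R/2}}.$$
Run the algorithm of Theorem 7 with accuracy $\eta$, failure probability $\omega/2$, $d=n$, and $\kappa=2^{\Delta-1}$. Suppose that it succeeds. Since $\tanh'\ge e^{-2\beta}$ on $[-\beta,\beta]$, we have $\|\hat\varphi_u-\varphi_u\|_2\le e^{2\beta}\eta$ for all $u$.

Call $x$ *accurate* if $|\hat\varphi_u(x^{\oplus S})-\varphi_u(x^{\oplus S})|\le\xi$ for all $u$ and all $|S|<R$. By (1), Markov's inequality, and a union bound, a fresh sample fails to be accurate with probability at most
$$(n+1)^Re^{2\beta R}e^{4\beta}\eta^2/\xi^2=1/4.$$
Draw and store $O(\log(2/\omega))$ fresh samples. With probability at least $1-\omega/2$, more than half of them are accurate.

To estimate $\varphi_u$ at any point, apply Lemma 13(b) to $S\mapsto\varphi_u(x^{\oplus S})$ for each stored sample $x$, using $\hat\varphi_u$ for the initial values. Let $\tilde\varphi_u$ be the median of the results. Then $|\tilde\varphi_u-\varphi_u|\le\epsilon/(4n)$ at all points of the cube simultaneously. Define
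$$\tilde f(x)=\sum_{u=1}^n(x_u-1)\,\tilde\varphi_u(x_1,\dots,x_{u-1},1,\dots,1).$$
With $\varphi_u$ in place of $\tilde\varphi_u$, this sum telescopes to $f(x)-f(1,\dots,1)$. So $\tilde f$ is uniformly within $\epsilon/2$ of $f-f(1,\dots,1)$. The logarithms of the two normalizing constants then differ by at most $\epsilon/2$, which gives the pointwise bound.

Finally, $\log(1/\eta)\le\beta2^{O(\Delta)}\log(n/\epsilon)$. The complexity bounds follow from Theorem 7 and Lemma 13(b). ∎

## D Proof of Theorem 15

Let $n_0=2\Delta d$, $D=\lceil2R\ln n_0\rceil$, and $\zeta'=\zeta A^{-D}(e^{2\beta}n_0)^{-R/2}$. If $\{u,v\}$ is not an MRF edge, then $\partial_v\varphi_u=0$. We claim that $\|\partial_v\varphi_u\|_2\ge\zeta'$ whenever $\{u,v\}$ lies in a set whose potential is at least $\zeta$ in absolute value.

That potential is a Fourier coefficient of $\partial_v\varphi_u$, so $\max|\partial_v\varphi_u|\ge\zeta$. The function $\partial_v\varphi_u$ depends only on a set $V$ of at most $\Delta d$ variables, which contains neither $u$ nor $v$. For any $x$, apply Lemma 13(a) to the two local models $S\mapsto\varphi_u((x^{v\to\pm1})^{\oplus S})$ on $V$. This gives
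$$\sum_{S\subseteq V,\ |S|<R}\big(\partial_v\varphi_u(x^{\oplus S})\big)^2\ge\zeta^2A^{-2D}.$$
The sum has at most $n_0^R$ terms. Taking the expectation at $x=X$ and using (1) proves the claim.

Run the algorithm of Theorem 7 with accuracy $e^{-3\beta}\zeta'/4$ and failure probability $\omega/2$. By (1), $\|\partial_vG\|_2\le e^\beta\|G\|_2$ for every $G$. Hence $\|\partial_v\hat\varphi_u-\partial_v\varphi_u\|_2\le\zeta'/4$. So $\|\partial_v\hat\varphi_u\|_2^2$ is at most $\zeta'^2/16$ for non-edges, and at least $9\zeta'^2/16$ for the pairs in the claim.

By Hoeffding's inequality, $O(\beta^4\zeta'^{-4}\log(n/\omega))$ fresh samples estimate all these quantities to within $\zeta'^2/8$, with probability at least $1-\omega/2$. Output the pairs whose estimate exceeds $\zeta'^2/4$. The complexity bounds follow from Theorem 7 and the bound $\log(1/\zeta')\le\beta2^{O(\Delta)}\log(2d/\zeta)$. ∎

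## E Both assumptions are needed

We assume the usual hardness of sparse parity with noise. That is, there is $c_0>0$ such that, for every large fixed $k$ and every fixed noise rate in $(0,1/2)$, learning a parity of $k$ out of $n$ uniform bits requires time $n^{c_0k}$. In this appendix, *learning* means producing an unnormalized density within total variation $\epsilon$, and the time bound also covers its evaluation. Part (a) below is the reduction of [3], with the width and the observed degree tracked.

**Theorem 19.** *Under this assumption:*

*(a) If RBMs of width $1$ and observed degree $\Delta$ can be learned in time $(n/\epsilon)^{C(\Delta)}$, then $C(\Delta)=\Omega(\log\Delta)$.*

*(b) RBMs of width $O(\log^2n)$ and observed degree $3$ cannot be learned in time $\mathrm{poly}(n/\epsilon)$.*

*Proof.* (a) A noisy parity example, together with its label, has law proportional to $\exp(\alpha\chi_{S^*})$, where $|S^*|=k+1$ and $\alpha>0$ determines the noise rate. We represent this law as an RBM for some small $\alpha$ that depends only on $k$.

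By analyticity, there is $g\in(0,1/2)$ with $\rho^{(i)}(g)\ne0$ for all $i\ge2$. Consider a latent variable with field $g$, joined to a set $S$ by weights $t$, one of which may have its sign reversed. It affects only the potentials of subsets of $S$. As $t\to0$, its contributions to non-empty sets tend to $0$, and its contribution to $\hat f(S)$ is $\pm t^{|S|}(\rho^{(|S|)}(g)+o(1))$. By continuity, every sufficiently small contribution to $\hat f(S)$ can be realized with small weights.

Start with one such variable on $S^*$. Go through the proper subsets of size at least two in order of decreasing size, and cancel the potential of each with one more latent variable. Cancel the singletons with $h$. As the first weight tends to $0$, so do all the other weights and $h$. We obtain the desired law with width at most $1$ and observed degree at most $2^k$.

Suppose that $\tilde{\mathbb P}\propto e^{\tilde f}$ is within total variation $\epsilon$ of this law, and fix $v$. For a random example $X$, the ratio $\tilde{\mathbb P}/\mathbb P$ lies in $[1-\sqrt\epsilon,1+\sqrt\epsilon]$ at both $X$ and $X^{\oplus\{v\}}$, except with probability $O(\sqrt\epsilon)$. In that case
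$$|\tilde f(X)-\tilde f(X^{\oplus\{v\}})|=2\alpha\mathbf 1\{v\in S^*\}+O(\sqrt\epsilon).$$
For a small enough $\epsilon$ that depends only on $k$, a majority vote over $O(\log n)$ examples recovers $S^*$. Hence $C(2^k)\ge c_0k-O(1)$.

(b) In this RBM, replace every observed variable by a path of $2^k$ copies. Attach its original edges to distinct copies, and put its external field on the first copy. Join consecutive copies through a latent variable with zero field and both weights equal to $\ln^2n$. The observed degree is at most $3$, and the width is $O(\log^2n)$.

Conditioned on all copies agreeing, the law is the original one. Each disagreement between consecutive copies costs a factor $\cosh(2\ln^2n)$, while changing the copies of one variable changes the remaining terms of $f$ by at most $2$. For fixed $k$, a disagreement therefore has probability smaller than every inverse polynomial in $n$. So polynomially many samples can be simulated by duplicating the coordinates of noisy parity examples.

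The test from (a), with all copies of $v$ flipped together, again recovers $S^*$. A polynomial-time learner would thus learn $k$-sparse parities with an exponent independent of $k$, contrary to the assumption. ∎
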